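# Optimal Retractions and Minimal Displacement in Spaces of Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of an infinite-dimensional Banach space can be retracted onto its boundary by a Lipschitz map. The optimal retraction problem asks for the least possible Lipschitz constant, and the answer appears not to have been known for any space. This paper shows that it is $(5+\sqrt{17})/2$ for $c_0$, $c$, $C[0,1]$ and every other separable infinite-dimensional space $C_0(K)$. The optimal map is a short chain of alternating projections, resembling the sparseness-enforcing projection of Thom and Palm. Its basic operation is shrinkage with an input-dependent separator. Shrinkage also determines the minimal displacement characteristic of $\ell_\infty$ and $L_\infty$, which is $(k-1)/(k+1)$. The retraction constant of $\ell_\infty$ is shown to lie between $3+\sqrt5$ and $3+\sqrt7$, and hence exceeds that of $c_0$.

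## 1. Introduction

Brouwer's theorem has two familiar forms. The *fixed point* form says that every continuous self-map of a finite-dimensional ball fixes some point. The *no-retraction* form says that such a ball cannot be mapped continuously onto its boundary while the boundary is held fixed. Both fail in infinite dimensions, even for Lipschitz maps. Nowak (1979) found Lipschitz retractions onto the sphere in certain Banach spaces, and Benyamini and Sternfeld (1983) found them in all infinite-dimensional normed spaces. Lin and Sternfeld (1985) showed that every noncompact, closed, bounded, convex set has a Lipschitz self-map which moves all points by a definite amount. The quantitative side of these failures is much less well understood.

### 1.1 Goebel's Constants

Let $X$ be an infinite-dimensional real Banach space with closed unit ball $B$ and unit sphere $\partial B$. A *retraction* is a map $R\colon B\to\partial B$ with $R(x)=x$ for all $x\in\partial B$. The *optimal retraction constant* is
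$$k_0(X):=\inf\{k \mid \text{there is a $k$-Lipschitz retraction}\}.$$
It always satisfies $k_0(X)\ge3$ (Goebel and Kirk, 1990). Goebel (2003) records that its exact value is not known for any space, see also the survey of Casini and Goebel (2010). To the author's knowledge, later work has only improved the estimates.

The companion quantity goes back to Goebel (1973). For $k\ge1$, the *minimal displacement characteristic* of the ball is
$$\psi_X(k):=\sup\Big\{\inf_{x\in B}\|x-T(x)\| \;\Big|\; T\colon B\to B\text{ is $k$-Lipschitz}\Big\}.$$
One always has $\psi_X(k)\le1-1/k$. Spaces attaining this bound, such as $c_0$ and $C[0,1]$, are called *extremal*. For $\ell_\infty$, Bolibok (2012) obtained a lower bound which left both the exact value and extremality undecided.

Throughout, $K$ is an infinite locally compact Hausdorff space, and $X=C_0(K)$ is the space of real continuous functions vanishing at infinity, with the maximum norm. The values $x(s)$ for $s\in K$ are called the *coordinates* of $x$. Compact $K$ is allowed, so that $c$, $C[0,1]$, $\ell_\infty=C(\beta\mathbb N)$ and $L_\infty[0,1]$ are included.

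### 1.2 Contributions of this Paper

Section 2 gives an algorithm that retracts the ball onto the sphere, together with a matching lower bound. This solves the optimal retraction problem for all separable spaces $C_0(K)$. Section 3 solves the minimal displacement problem for $\ell_\infty$ and $L_\infty[0,1]$. The last two sections discuss earlier work and the questions that remain.

The proofs are collected in the appendices. Appendix A contains the prerequisites, and Appendix B proves that the algorithm is correct. Appendix C establishes the lower bounds, and Appendix D treats minimal displacement.

## 2. An Algorithm for the Retraction onto the Unit Sphere

Thom and Palm (2013) project onto the non-convex intersection of a simplex and a Euclidean sphere by alternating two operations. One dilates the working vector towards the sphere. The other is the shrinkage $x\mapsto\max(x-\hat t,0)$, where the *separator* $\hat t$ depends on $x$. Their method is exact after finitely many steps because of an invariant: a coordinate that does not exceed the separator lands on a face of the simplex, and all later steps keep it there.

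The algorithm below has a similar structure in the maximum norm, where the faces are given by $x(s)=\pm1$.

**Definition 1.** For $t\ge0$ and $x\in X$, the *shrinkage* of $x$ with separator $t$ is
$$S_t(x):=\operatorname{sgn}(x)\cdot\max(|x|-t,\,0),$$
evaluated coordinate-wise. For $v,y\in X$, the *box projection* of $y$ with center $v$ and radius $t$ is
$$P_{v,t}(y):=y+S_t(v-y).$$

The point $P_{v,t}(y)$ is a nearest point to $y$ in the ball of radius $t$ about $v$. The correction added to $y$ is sparse: it vanishes wherever $|v-y|\le t$. A coordinate of $y$ that equals $\pm1$ therefore keeps its value, provided its residual does not exceed the separator.

### 2.1 Alternating Projections

Dilation gives no direction at the center of a sphere. Thom and Palm resolve this tie by singling out one coordinate. In finite dimensions no such choice can be continuous, but in infinite dimensions it can be nonexpansive, that is, $1$-Lipschitz.

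**Definition 2.** Let $\alpha\ge0$. A *seed of level $\alpha$* is a nonexpansive map $N\colon X\to B$ such that for every $z\in X$ there is an $s\in K$ with
$$|N(z)(s)|=1\qquad\text{and}\qquad N(z)(s)\cdot z(s)\ge-\alpha .$$

A seed thus saturates some coordinate, and the level limits how far the input may point the opposite way there.

> **Algorithm 1:** Retraction of $B$ onto $\partial B$.
>
> **Input:** $x\in B$ and a seed $N$ of level $\alpha$. **Output:** $R(x)\in\partial B$.
>
> 1. Let $k$ be the larger root of $k^2-(\alpha+4)k+2=0$.
> 2. $z:=kx$ and $p:=N(z)$. *(Dilate and select a face.)*
> 3. $q:=P_{z,\,\alpha+1}(p)$. *(Let large coordinates of $z$ overrule the seed.)*
> 4. $r:=P_{0,1}(q)$. *(Return to the unit ball.)*
> 5. $R(x):=P_{x,\hat t}(r)$, where $\hat t:=(k-1)(1-\|x\|)$. *(Apply a sparse correction towards $x$.)*

**Theorem 3.** *Algorithm 1 computes a $k$-Lipschitz retraction, where $k$ is the number from line 1.*

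On the sphere the separator $\hat t$ is zero, so line 5 restores $x$. Inside the ball it is large enough for one saturated coordinate of $r$ to survive. Moreover, each box projection is a coordinate-wise median. The Lipschitz constants of the steps therefore combine by taking their maximum, and no loss accumulates along the chain.

### 2.2 Choice of the Seed and Optimality

Say that $K$ *has a convergent sequence* if there are distinct points $s_1,s_2,\ldots\in K$ which either converge in $K$ or eventually leave every compact subset. This holds whenever $K$ is metrizable, and hence whenever $C_0(K)$ is separable.

**Proposition 4.** *The following holds:*

*(a) If $K$ has a convergent sequence, then $C_0(K)$ has a seed of level $1$.*

*(b) For every $K$, the space $C_0(K)$ has a seed of level $2$.*

For $c_0$ and $c$, the seed in (a) is simply $(1,-1,-z_1,-z_2,\ldots)$ with all entries truncated to $[-1,1]$. The resulting retraction is optimal.

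**Theorem 5.** *If $K$ has a convergent sequence, then*
$$k_0\big(C_0(K)\big)=\frac{5+\sqrt{17}}2=4.5615\ldots,$$
*and the infimum is attained by Algorithm 1. This applies in particular to $c_0$, $c$, $C[0,1]$ and the space $BC(\mathbb R)=C(\beta\mathbb R)$ of bounded continuous functions on the line.*

The hypothesis on $K$ cannot be dropped, but the constant always stays in a narrow range.

**Theorem 6.** *The following holds:*

*(a) For every $K$, $\ (5+\sqrt{17})/2\le k_0(C_0(K))\le3+\sqrt7$.*

*(b) $k_0(\ell_\infty)\ge3+\sqrt5$.*

### 2.3 Comparison with Earlier Bounds

Table 1 lists the best earlier bounds known to the author. The smallest upper bound for any Banach space was $2(2+\sqrt2)\approx6.83$. By Theorem 6, every space $C_0(K)$ has a smaller constant.

| Space | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $\{x\in C[0,1] : x(0)=0\}$ | $3$ | $\approx6.83$ (Piasecki, 2009) | $=4.5615\ldots$ |
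| $c_0$, $c$, $C[0,1]$, $BC(\mathbb R)$ | $3$ | $\approx14.93$ (Piasecki, 2011) | $=4.5615\ldots$ |
| $\ell_\infty$ | $3$ | $\approx22.95$ (Casini and Piasecki, 2017) | in $[5.236,\,5.646]$ |

*Table 1: Bounds for the optimal retraction constant.*

## 3. Minimal Displacement in Spaces of Bounded Functions

A compact space is *extremally disconnected* if the closure of each open set is open. Both $\ell_\infty$ and $L_\infty[0,1]$ are isometric to $C(K)$ for such a space $K$.

**Theorem 7.** *Let $K$ be compact and $k\ge1$. Then*
$$\psi_{C(K)}(k)\ge\frac{k-1}{k+1},$$
*with equality if $K$ is extremally disconnected. In particular, equality holds for $\ell_\infty$ and $L_\infty[0,1]$, and these spaces are not extremal.*

The upper bound again comes from shrinkage. Given $T$ and a number $d>(k-1)/(k+1)$, consider the sparsified map $S_d\circ T$. Shrinkage removes an interval of length $2d$ from the range of each coordinate, which compensates for the expansion caused by $T$. The sparsified map therefore has an invariant box of width at most $1-d$. On this box, $T$ lies within distance $d$ of a strict contraction. The fixed point of that contraction is moved by at most $d$ under $T$.

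## 4. Related Work

This section traces the ingredients of the proofs, first for retractions and then for minimal displacement.

### 4.1 Retractions onto the Sphere

Algorithm 1 shares several features with the method of Thom and Palm (2013): a dilation, shrinkage steps, a separator computed from the input, and a correctness proof which shows that a face is preserved. Their theorems concern Euclidean best approximation in $\mathbb R^n$ and are not invoked here.

Coordinate-wise truncation has been used for the retraction problem before, notably by Goebel, Marino, Muglia and Volpe (2007) and by Piasecki (2009, 2011). Those constructions typically convert a map with large minimal displacement into a retraction, which increases the Lipschitz constant. Algorithm 1 starts from a nonexpansive map instead. Up to sign, its seed of level $1$ is the textbook fixed-point-free shift on the ball of $c$.

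The lower bounds begin with the solution of $x=-\lambda R(x)$, as does the classical proof of $k_0(X)\ge3$ (Goebel and Kirk, 1990). The new step is a second fixed point equation, which pushes one coordinate outwards while the others continue to oppose $R$.

For other norms the known estimates are less precise. Examples are $k_0(\ell_1)\le8$ (Annoni and Casini, 2007) and $k_0(\ell_2)\le28.99$ (Baronti, Casini and Franchetti, 2003). A different constant from the same circle of problems, the fixed point threshold for uniformly Lipschitzian maps in Hilbert space, was recently determined by Ma (2026).

### 4.2 Minimal Displacement

Bolibok (2012) proved $\psi_{\ell_\infty}(k)\ge(3-2\sqrt2)(k-1)$ for $k\le2+\sqrt2$, and $\psi_{\ell_\infty}(k)\ge1-2/k$ for larger $k$. For every $k>1$, Theorem 7 strictly improves both this and the general upper bound $1-1/k$.

Invariant boxes obtained from Zorn's lemma appear in the fixed point theorems of Sine (1979) and Soardi (1979) for nonexpansive maps. Here shrinkage makes such a box available for every Lipschitz constant. Evaluation at a cluster point plays the role of the generalized limit in an example of Prus, see Barroso (2022, Example 3.2).

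## 5. Conclusions

The optimal retraction constant was determined for all separable spaces $C_0(K)$, and the minimal displacement characteristic was determined for $\ell_\infty$ and $L_\infty[0,1]$. Both results rest on shrinkage, which corrects large coordinates and leaves the others alone.

The retraction constant of $\ell_\infty$ was not determined exactly, and a gap of about $0.41$ remains. The arguments use real scalars and the maximum norm, so they do not decide the problem for Hilbert space or for $\ell_1$.

## Appendix A. Notation and Prerequisites

The median of three real numbers is written $\operatorname{med}$, and $\operatorname{clip}(a):=\operatorname{med}(-1,a,1)$. A *bump at $s$ in $U$*, where $U$ is an open neighborhood of $s$, is a continuous function $\chi\colon K\to[0,1]$ with compact support in $U$ and $\chi(s)=1$. Bumps exist by Urysohn's lemma. Every element of $C_0(K)$ attains its norm at some point of $K$.

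**Proposition 8.** *Let $v,y\in X$ and $t\ge0$. Then:*

*(a) $P_{v,t}(y)\in X$, and $P_{v,t}(y)(s)=\operatorname{med}\big(v(s)-t,\ y(s),\ v(s)+t\big)$ for all $s\in K$.*

*(b) $P_{v,t}(y)(s)$ lies between $y(s)$ and $v(s)$. It equals $y(s)$ if $|v(s)-y(s)|\le t$, and it equals $v(s)$ if $t=0$.*

*(c) Let $y$, $v$ and $t$ depend on $x\in B$ with Lipschitz constants $L_y$, $L_v$ and $L_t$. Then $P_{v,t}(y)$ depends on $x$ with Lipschitz constant at most $\max(L_y,\ L_v+L_t)$.*

**Proof.** Scalar shrinkage is continuous and fixes zero, so $S_t$ maps $X$ into $X$. The median formula and (b) follow by distinguishing whether $y(s)$ lies below, in or above $[v(s)-t,\,v(s)+t]$. For (c), note that the median changes by at most the largest change of its three arguments. ∎

The next lemma turns sequences into functions on $K$.

**Lemma 9.** *Let $s_1,s_2,\ldots$ lie in pairwise disjoint open sets $U_1,U_2,\ldots\subseteq K$. Then:*

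*(a) There is a linear map $E\colon c_0\to X$ of norm one with $(Ea)(s_n)=a_n$ for all $n$.*

*(b) If all $s_n$ lie in one compact set, there is such a map $E\colon c\to X$. It satisfies $(Ea)(s_\infty)=\lim_n a_n$ at every cluster point $s_\infty$ of $(s_n)$.*

**Proof.** Let $\chi_n$ be a bump at $s_n$ in $U_n$. For (a), put $Ea:=\sum_na_n\chi_n$. For (b), choose a compactly supported continuous $\chi_0\colon K\to[0,1]$ which equals one on the compact set. With $a_\infty:=\lim_na_n$, put
$$Ea:=\chi_0\cdot\Big(a_\infty+\sum_{n\ge1}(a_n-a_\infty)\chi_n\Big).$$
Both series converge uniformly, because the supports are disjoint and the coefficients tend to zero. At each point the bracket is a convex combination of $a_\infty$ and at most one $a_n$, which gives the norm bound. The last claim follows from the continuity of $Ea$. ∎

Every infinite Hausdorff space contains infinitely many pairwise disjoint nonempty open sets, so points as in Lemma 9 always exist.

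A convergent sequence in the sense of Section 2.2 also qualifies, once a term equal to its limit has been dropped. Indeed, each $s_n$ then has an open neighborhood $V_n$ whose closure contains no other term. The sets $U_n:=V_n\setminus\bigcup_{m<n}\overline{V_m}$ are as required.

## Appendix B. Proof of Correctness of Algorithm 1

This appendix first verifies the algorithm for an arbitrary seed, and then constructs the seeds.

### B.1 Preservation of a Saturated Coordinate

**Proof of Theorem 3.** The quadratic in line 1 is negative at $2$, so $k>2$. Its equation can be rewritten as
$$1+\frac\alpha k=(k-1)\Big(1-\frac{\alpha+2}k\Big).\tag{1}$$

Both $z$ and $p$ are $k$-Lipschitz functions of $x$. By Proposition 8(c), so are $q$ and $r$. In line 5 the center is $1$-Lipschitz and the radius is $(k-1)$-Lipschitz, so $R$ is $k$-Lipschitz.

If $\|x\|=1$, then $\hat t=0$ and $R(x)=x$. For every $x\in B$, each coordinate of $R(x)$ lies between those of $r$ and $x$, so $\|R(x)\|\le1$. By Proposition 8(b), it remains to find $s\in K$ with
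$$|r(s)|=1\qquad\text{and}\qquad|r(s)-x(s)|\le\hat t.$$

*Case 1: $\|z\|\ge\alpha+2$.* Choose $s$ and $\varepsilon\in\{\pm1\}$ with $\varepsilon x(s)=\|x\|$. The median formula gives $\varepsilon q(s)\ge\|z\|-(\alpha+1)\ge1$. Hence $r(s)=\varepsilon$, and
$$|r(s)-x(s)|=1-\|x\|\le\hat t.$$

*Case 2: $\|z\|<\alpha+2$.* By Definition 2 there is an $s$ with $\varepsilon:=p(s)\in\{\pm1\}$ and $\varepsilon z(s)\ge-\alpha$. Since also $\varepsilon z(s)<\alpha+2$, it follows that $|z(s)-p(s)|\le\alpha+1$. Hence $q(s)=r(s)=\varepsilon$. By (1) and $\|x\|<(\alpha+2)/k$,
$$|r(s)-x(s)|=1-\varepsilon x(s)\le1+\frac\alpha k\le(k-1)(1-\|x\|)=\hat t.\qquad∎$$

### B.2 Construction of the Seeds

**Proof of Proposition 4.** (a) Let $(s_n)$ be the convergent sequence. For $z\in X$ define
$$a_1:=1,\qquad a_2:=-1,\qquad a_{n+2}:=\operatorname{clip}(-z(s_n))\quad(n\ge1).$$
If $(s_n)$ leaves every compact set, then $a\in c_0$ and Lemma 9(a) applies. Otherwise $(s_n)$ converges in $K$, so $a\in c$ and Lemma 9(b) applies. In both cases $N(z):=Ea$ is a nonexpansive map into $B$.

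Since $(z(s_n))$ converges, there is an odd $n$ with $z(s_n)\ge-1$, or an even $n$ with $z(s_n)\le1$. In the first case take the least such odd $n$. Then $n=1$ or $z(s_{n-2})<-1$, so $a_n=1$. In the second case the least such even $n$ likewise has $a_n=-1$. Either way, $|a_n|=1$ and $a_nz(s_n)\ge-1$.

(b) Choose points $s_n$ in pairwise disjoint open sets. If they eventually leave every compact set, then (a) provides a seed of level $1$, which is also of level $2$. Otherwise pass to a subsequence that lies in a compact set, and let $s_\infty$ be a cluster point. Define
$$a_n:=\operatorname{clip}\Big(\min\{z(s_\infty),\,-z(s_1),\ldots,-z(s_{n-1})\}-1\Big).$$
Either $z(s_\infty)\le0$, or $z(s_m)>0$ for some $m$. Hence $a_n=-1$ for all large $n$. By Lemma 9(b), $N(z):=Ea$ is a nonexpansive map into $B$ with $N(z)(s_\infty)=-1$.

If $z(s_\infty)\le2$, then $s_\infty$ meets the condition of Definition 2. If $z(s_\infty)>2$, there is a least $n$ with $z(s_n)\ge-2$. For this $n$ the minimum exceeds $2$, so $a_n=1$ and $s_n$ meets the condition. ∎

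## Appendix C. Lower Bounds for the Retraction Constant

Let $R\colon B\to\partial B$ now be an arbitrary $k$-Lipschitz retraction. Clearly $k\ge1$. The first lemma shows that the separator in line 5 of Algorithm 1 is forced.

### C.1 Displacement of a Single Coordinate

**Lemma 10.** *Let $y\in B$, $s\in K$ and $\varepsilon\in\{\pm1\}$ satisfy $\varepsilon y(s)<\|y\|$. Then*
$$\varepsilon R(y)(s)-\varepsilon y(s)\le(k-1)(1-\|y\|).$$

**Proof.** Put $\delta:=1-\|y\|$. If $\varepsilon y(s)=-\|y\|$, let $h$ be $-\varepsilon$ times a bump at $s$. Otherwise $|y(s)|<\|y\|$, so $y$ attains its norm at some $s'\ne s$. Two bumps with disjoint supports then yield an $h\in X$ with $\|h\|=1$, $h(s)=-\varepsilon$ and $h(s')=\operatorname{sgn}y(s')$.

In both cases $v:=y+\delta h$ has norm one, so $R(v)=v$. Therefore
$$\varepsilon R(y)(s)\le\varepsilon v(s)+k\delta=\varepsilon y(s)+(k-1)\delta.\qquad∎$$

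### C.2 Arbitrary Spaces of Continuous Functions

The aim is to find a point of large norm whose sign is opposite to that of its image at every saturated coordinate of the image.

**Lemma 11.** *For every $K$, one has $k\ge(5+\sqrt{17})/2$.*

**Proof.** Fix $0<\lambda<1/k$. By Banach's fixed point theorem there is an $x\in B$ with $x=-\lambda R(x)$. Then $\|x\|=\lambda$, and $x/\lambda=-R(x)$ lies on the sphere. Hence
$$2=\|R(x)-R(x/\lambda)\|\le k(1-\lambda).$$
This holds for every $\lambda<1/k$, so $k\ge3$. In particular $3\lambda<1$.

Choose $s_0$ with $\tau:=R(x)(s_0)\in\{\pm1\}$. The open set
$$U:=\{s\in K\mid\tau R(x)(s)>2k\lambda-1\}$$
contains $s_0$. Let $\chi$ be a bump at $s_0$ in $U$. The map
$$v\mapsto-(1-\chi)\lambda R(v)+\chi\cdot(x-2\lambda\tau)$$
sends $B$ into $3\lambda B\subseteq B$ and has Lipschitz constant at most $k\lambda<1$. Let $y$ be its fixed point. Then $y(s_0)=-3\lambda\tau$ and
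$$y-x=(1-\chi)\lambda\big(R(x)-R(y)\big)-2\lambda\tau\chi.$$
It follows that $\|y\|=3\lambda$ and $\|y-x\|\le2\lambda$.

Now choose $s$ with $\varepsilon:=R(y)(s)\in\{\pm1\}$. There are two cases.

- If $\varepsilon=\tau$, then $\varepsilon y(s)$ is a convex combination of $-\lambda$ and $\tau x(s)-2\lambda\le-\lambda$.
- If $\varepsilon=-\tau$, then $\tau R(x)(s)\le-1+k\|y-x\|\le2k\lambda-1$. Thus $s\notin U$, so $\chi(s)=0$ and $\varepsilon y(s)=-\lambda$.

In both cases $\varepsilon y(s)\le-\lambda$, and Lemma 10 yields
$$1+\lambda\le(k-1)(1-3\lambda).$$
Letting $\lambda\to1/k$ gives $k^2-5k+2\ge0$. Together with $k\ge3$, this proves the claim. ∎

### C.3 The Space of Bounded Sequences

In $\ell_\infty$, infinitely many coordinates can be assigned signs independently. This allows the test point to be moved further out.

**Lemma 12.** *If $X=\ell_\infty$, then $k\ge3+\sqrt5$.*

**Proof.** Fix $\lambda>0$ and $\theta$ with $k\lambda<\theta<1$. Lemma 11 gives $k>4$, so $4\lambda<1$. All coordinates below are indexed by $\mathbb N$.

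For $\sigma\in\{-1,0,1\}^{\mathbb N}$ define
$$Q_\sigma:=\{v\in\ell_\infty\mid v(s)\in-\sigma_s\cdot[0,2\lambda]\text{ for all }s\}.$$
This set lies in $B$ and has diameter at most $2\lambda$. Call $\sigma$ *admissible* if for each $s$ with $\sigma_s\ne0$ there is a $v\in Q_\sigma$ with $\sigma_sR(v)(s)\ge\theta$.

Order the admissible vectors by extension, that is, by replacing zeros with signs. The zero vector is admissible. Since $Q_\sigma$ grows under extension, the union of a chain is admissible. By Zorn's lemma there is a maximal admissible $\sigma$. For all $v\in Q_\sigma$ it satisfies the following:

(i) If $\sigma_s=0$, then $|R(v)(s)|<\theta$. Otherwise $\sigma$ could be extended at $s$.

(ii) If $\sigma_s\ne0$, then $\sigma_sR(v)(s)\ge\theta-2k\lambda>-\theta$, by admissibility and the bound on the diameter.

Define $G\colon B\to Q_\sigma$ by
$$G(v)(s):=-\lambda\big(\sigma_s+|\sigma_s|\,R(v)(s)\big).$$
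This is a strict contraction, so it has a fixed point $x\in Q_\sigma$. Choose $s_0$ with $|R(x)(s_0)|\ge\theta$. By (i) and (ii), $\tau:=\sigma_{s_0}$ is nonzero and $\tau R(x)(s_0)\ge\theta$. Thus $\tau x(s_0)\le-\lambda(1+\theta)$.

Replace coordinate $s_0$ of $G$ by the constant $x(s_0)-2\lambda\tau$. The result is a strict contraction from $B$ into $4\lambda B\subseteq B$. Its fixed point $y$ satisfies
$$\|y-x\|\le2\lambda\qquad\text{and}\qquad\|y\|\ge\lambda(3+\theta).$$

Choose $s$ and $\varepsilon\in\{\pm1\}$ with $\varepsilon R(y)(s)\ge\theta$. There are three cases.

- If $s=s_0$, then $\tau R(y)(s_0)\ge\theta-2k\lambda>-\theta$ forces $\varepsilon=\tau$. Hence $\varepsilon y(s)<0$.
- If $\sigma_s=0$, then $y(s)=0$.
- Otherwise $\varepsilon y(s)=-\lambda\big(\varepsilon\sigma_s+\varepsilon R(y)(s)\big)\le\lambda(1-\theta)$.

In all cases $\varepsilon y(s)\le\lambda(1-\theta)<\|y\|$. Lemma 10, applied in $C(\beta\mathbb N)$, gives
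$$\theta-\lambda(1-\theta)\le(k-1)\big(1-\lambda(3+\theta)\big).$$
Letting $\lambda\to1/k$ and $\theta\to1$ yields $1\le(k-1)(1-4/k)$, that is, $k^2-6k+4\ge0$. Since $k>4$, the claim follows. ∎

### C.4 Proof of Theorem 5 and Theorem 6

The number $k$ in Algorithm 1 is $(5+\sqrt{17})/2$ for $\alpha=1$, and $3+\sqrt7$ for $\alpha=2$. Theorem 3 and Proposition 4 therefore give both upper bounds. Lemma 11 gives the lower bound in Theorem 5 and in Theorem 6(a). Lemma 12 gives Theorem 6(b). ∎

## Appendix D. Proof of the Minimal Displacement Formula

The first lemma carries out the shrinkage argument described in Section 3.

**Lemma 13.** *Let $\Gamma$ be a set, let $k\ge1$, and let $T$ be a $k$-Lipschitz self-map of the unit ball of $\ell_\infty(\Gamma)$. For every $d$ with $(k-1)/(k+1)<d<1$, there is an $x$ in the ball with $\|x-T(x)\|\le d$.*

**Proof.** Put $w:=1-d$. The condition on $d$ gives
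$$kw<w+2d.\tag{2}$$
Let $\mathcal Q$ be the family of boxes $Q=\prod_{s\in\Gamma}[l_s,u_s]$ with $l_s\le0\le u_s$ and $u_s-l_s\le w$ for all $s$. All of them lie in the unit ball.

For $Q\in\mathcal Q$, let $F(Q)$ be the smallest box containing $0$ and $S_d(T(Q))$. Write $m_s$ and $M_s$ for the infimum and supremum of $T(v)(s)$ over $v\in Q$. The factor of $F(Q)$ at $s$ is then
$$\big[\min(0,\,m_s+d),\ \max(0,\,M_s-d)\big].$$
If one endpoint is zero, its length is at most $1-d=w$. Otherwise its length is $M_s-m_s-2d\le kw-2d<w$ by (2). Thus $F$ maps $\mathcal Q$ into itself, and it preserves inclusions.

Consider the boxes $Q\in\mathcal Q$ with $Q\subseteq F(Q)$. The box $\{0\}$ is one of them. Given a chain of such boxes, let $\widehat Q$ be the smallest box containing all its members. The factors are nested, so $\widehat Q\in\mathcal Q$. Each member satisfies $Q\subseteq F(Q)\subseteq F(\widehat Q)$, so $\widehat Q\subseteq F(\widehat Q)$. Zorn's lemma therefore yields a maximal such box $Q=\prod_s[l_s,u_s]$. Since $F(Q)\subseteq F(F(Q))$, maximality gives $F(Q)=Q$. Consequently
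$$l_s-d\le T(v)(s)\le u_s+d\qquad\text{for all }v\in Q\text{ and }s\in\Gamma.$$

Let $\varphi_s$ be the affine map on $[l_s-d,\,u_s+d]$ that sends the left endpoint to $l_s$ and the right endpoint to $u_s$. It moves every point by at most $d$. By (2), its slope satisfies
$$\frac{u_s-l_s}{u_s-l_s+2d}\le\frac w{w+2d}<\frac1k.$$
Hence $v\mapsto\big(\varphi_s(T(v)(s))\big)_{s\in\Gamma}$ is a strict contraction of the complete metric space $Q$ into itself. Its fixed point $x$ satisfies $\|x-T(x)\|\le d$. ∎

The matching example is a variant of the seed of level $2$.

**Lemma 14.** *Let $K$ be compact, $k\ge1$ and $d:=(k-1)/(k+1)$. There is a $k$-Lipschitz map $T\colon B\to B$ with $\|x-T(x)\|\ge d$ for all $x\in B$.*

**Proof.** Put $w:=1-d$, so that $kw-d=1$. Take points $s_n$, a cluster point $s_\infty$ and the map $E$ as in Lemma 9(b). For $x\in B$ write $\xi:=x(s_\infty)$, and define
$$a_n:=\operatorname{clip}\Big(k\cdot\min\{-\xi,\,x(s_1),\ldots,x(s_{n-1})\}-d\Big).$$
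This sequence is bounded and non-increasing, so it has a limit $a_\infty$. Thus $T(x):=Ea$ defines a $k$-Lipschitz self-map of $B$.

Suppose first that $\xi<-w$. There is then a least $n$ with $x(s_n)\le w$. The minimum defining $a_n$ is at least $w$, so $a_n=1$. Hence $T(x)(s_n)-x(s_n)\ge1-w=d$.

Suppose now that $\xi\ge-w$. Since $\inf_nx(s_n)\le\xi$, the minima tend to a limit that is at most $-|\xi|$. Hence $a_\infty\le\max(-1,\,-k|\xi|-d)$, and
$$x(s_\infty)-T(x)(s_\infty)\ge\min\big(\xi+1,\ \xi+k|\xi|+d\big)\ge d.\qquad∎$$

**Proof of Theorem 7.** The lower bound is Lemma 14. For the upper bound, let $K$ be extremally disconnected. By the theorem of Goodner (1950) and Nachbin (1950), $C(K)$ is then the range of a linear projection of norm one in every real Banach space that contains it isometrically. Let $\Pi\colon\ell_\infty(K)\to C(K)$ be such a projection.

Given a $k$-Lipschitz map $T\colon B\to B$ and $(k-1)/(k+1)<d<1$, apply Lemma 13 to $T\circ\Pi$. This yields an $x$ in the unit ball of $\ell_\infty(K)$ with $\|x-T(\Pi x)\|\le d$. Applying $\Pi$ gives $\|\Pi x-T(\Pi x)\|\le d$, where $\Pi x\in B$. Letting $d$ decrease to $(k-1)/(k+1)$ completes the proof. ∎
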